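\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\OPF}{\mathcal{OPF}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\VG}{\mathcal{V}_{\rm G}}
\newcommand{\VL}{\mathcal{V}_{\rm L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
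\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}

\title{\LARGE \bf
Differential Privacy of DC Optimal Power Flow Data\\
via Hierarchical Kron Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}


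\begin{document}

\maketitle

\begin{abstract}
We study how to publish the solution of a DC optimal power flow (OPF) problem while keeping the loads private. Zhou, Anderson and Low showed that in a $(\Delta,\varepsilon)$-monotone system, Laplace noise of scale $2(\Delta+\varepsilon)/\varrho$ on the totals of each of $r$ regions hides load changes of size $\Delta$ at privacy level $\varrho$. We give a polynomial-time mechanism that provides the same privacy on every $N$-bus network, with noise of scale $O(\Delta\log N/\varrho)$ and no knowledge of $\varepsilon$. Suppose that the feasible loads form a full-dimensional set, the optimum is unique, the ratio $\varepsilon/\Delta$ is valid for load changes of every size, and at most $k$ load buses border congested branches at any one time. Then the expected error, summed over all generators, is $O(k\log^2N\,(\Delta+\varepsilon)/\varrho)$, so the number of regions no longer matters. For $2\le k\le\sqrt N$ and $\varrho\le1/2$, this bound is worst-case optimal up to a constant among releases that serve all branch limits at once, and up to $O(\log^2N)$ among all mechanisms.
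\end{abstract}

\section{Introduction}
Power systems research depends on operating data, and the operators who hold such data must protect the customers behind it. Even generation figures need care: they are computed from the loads by solving an optimal power flow (OPF) problem, so they carry information about the loads. Differential privacy \cite{DMNS} gives a way to limit this disclosure.

Zhou, Anderson and Low \cite{ZAL19} considered publishing the total generation and load of each of $r$ regions. They call a system $(\Delta,\varepsilon)$-monotone if, whenever one load rises by at most $\Delta$, the generators that reduce their output do so by at most $\varepsilon$ in total. Their main theorem says that Laplace noise of scale $2(\Delta+\varepsilon)/\varrho$ on every total then hides such a change at privacy level $\varrho$. Three features limit this result. First, privacy itself rests on a valid value of $\varepsilon$, and later work expresses worst-case OPF sensitivity as a combinatorial search over binding constraints \cite{ZAL20,AZL20}. Second, one badly behaved operating point sets the noise for all the others. Third, the expected generation error summed over the regions is
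\begin{equation}\label{eq:old}
2r\,(\Delta+\varepsilon)/\varrho ,
\end{equation}
which grows linearly as the release becomes more detailed.

We address all three. Our mechanism aggregates the loads onto $O(\log N)$ successively smaller sets of buses by Kron reduction, adds Laplace noise at each level, and solves the OPF problem for a load fitted to the result. Its privacy needs no assumption on the system. For accuracy we assume a well-posed OPF problem (Assumption~\ref{A:unique}) that is $(\delta,\delta\varepsilon/\Delta)$-monotone for all $\delta>0$, and in which at most $k$ load buses border congested branches at any one time. The congested branches may change with the load and need not be known. Theorem~\ref{thm:main} then replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
O\big(k\log^2N\big)\,(\Delta+\varepsilon)/\varrho ,
\end{equation}
even if every generator is its own region. In the high-probability form of the bound, monotonicity and congestion are measured only near the true load. A single release serves all costs and limits. Theorem~\ref{thm:lower} shows that for $2\le k\le\sqrt N$ and $\varrho\le 1/2$, no release with this property improves \eqref{eq:new} by more than a constant in the worst case.

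Other work on private OPF data has mostly taken one of two routes. The first adds independent noise to each load and then restores feasibility and cost fidelity by optimization \cite{FV18,MFSV20,WD25}. Such noise shifts the total of $n$ loads by order $\sqrt n\,\Delta/\varrho$ even without congestion, a drawback already noted in \cite{ZAL19}. The second perturbs the solution and enforces feasibility through chance constraints, with noise calibrated to a sensitivity bound \cite{DFVPK20,DFVPK22}. There are also general methods that adapt to the local behavior of a query \cite{NRS07,AD20,LRSS25,AAS26}, but we know of no polynomial-time implementation of them for OPF. To our knowledge, no earlier mechanism has a dispatch error bound on general networks that is governed by congestion and is polylogarithmic in network size.

Our construction is a matrix mechanism \cite{LHRMM10} modeled on the binary tree mechanism \cite{DNPR10,CSS11}, which in our language estimates the flows on a path. That mechanism has been extended to shortest-path distances in graphs with small separators \cite{DFLUZ25}. Our main technical step, Lemma~\ref{lem:coarse}, extends it to DC flows on any graph with any susceptances. The proof uses a growing determinant as a potential, in the spirit of barycentric spanners \cite{AK04}. The final projection onto feasible loads follows \cite{FV18}, and the factor $\log^2$ in our lower bound comes from \cite{BDL26,HL26}.

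The improvement does not cover every regime. If $\varepsilon$ is known and $r$ is small compared with $k\log^2N$, then \eqref{eq:old} is the better bound. Our constants are large, so the comparison is asymptotic. Monotonicity for all $\delta$ is also stronger than the single pair $(\Delta,\varepsilon)$ used in \cite{ZAL19}. Theorem~\ref{thm:single} works with a single pair, but it also counts nearly congested branches and needs a feasibility margin.

\section{Background}

\subsection*{Notation}
We write $\be_u$ for a standard basis vector, $\one$ for the all-ones vector, and $[n]:=\{1,\dots,n\}$. The vector $\bx^-$ has entries $\max\{-x_u,0\}$. For an index set $\cU$, put $\|\bx\|_{\cU}^2:=\sum_{u\in\cU}x_u^2$. The pseudoinverse is denoted by $\dagger$.

\subsection{System Model}
The network is a connected graph with bus set $\cV$, $|\cV|=N$, partitioned into nonempty sets $\VG$ of generators and $\VL$ of loads. Branch $e$ has susceptance $b_e>0$. With incidence matrix $\mathbf C$ and $\mathbf B={\rm diag}(b_e)$, the Laplacian is $\bL=\mathbf{CBC}^\T$. An injection $\by\in\Real^N$ is \emph{balanced} if $\one^\T\by=0$. It then produces the branch flows $\bF\by$, where $\bF:=\mathbf{BC}^\T\bL^\dagger$. We regard the generation $\bg$ and the load $\bs$ as vectors in $\Real^N$ supported on $\VG$ and $\VL$, respectively.

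\subsection{Optimal Power Flow}
After the voltage angles are eliminated, the DC OPF problem of \cite{ZAL19} reads
\begin{equation}\label{eq:opf}
\begin{aligned}
\underset{\bg}{\text{minimize}}\quad&\mathbf f^\T\bg\\
\text{subject to}\quad&\one^\T(\bg-\bs)=0,\quad
\underline{\bg}\le\bg\le\overline{\bg},\\
&\underline{\bp}\le\bF(\bg-\bs)\le\overline{\bp}.
\end{aligned}
\end{equation}
Generation limits are finite, while branch limits may be infinite. A \emph{system} is a network together with costs and limits. Only $\bs$ is private.

\subsection{Differential Privacy}
\begin{definition}[\cite{ZAL19}]
A randomized map $\cM$ is \emph{$(\Delta,\varrho)$-differentially private} if
\[
\Prob\{\cM(\bs)\in\mathcal O\}\le e^{\varrho}\,\Prob\{\cM(\bs')\in\mathcal O\}
\]
for every measurable $\mathcal O$ and all $\bs,\bs'$ in its domain that differ at a single bus, by at most $\Delta$.
\end{definition}

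The Laplace distribution $\Lap(\sigma)$ has density $e^{-|y|/\sigma}/(2\sigma)$. We use three standard facts \cite{DMNS,DR14}. If a query moves by at most $\Delta_1$ in $\ell_1$ norm between such $\bs$ and $\bs'$, then adding independent $\Lap(\Delta_1/\varrho)$ noise to its entries is $(\Delta,\varrho)$-differentially private. Post-processing preserves privacy. When independent mechanisms are combined, their parameters $\varrho$ add.

\section{Preliminaries}

\subsection{OPF Operator}
Let $\Omega$ be the polytope of loads $\bs\ge0$ for which \eqref{eq:opf} is feasible.
\begin{assumption}\label{A:unique}
The set $\Omega$ has nonempty interior in $\Real^{\VL}$, and \eqref{eq:opf} has a unique solution $\OPF(\bs)$ for every $\bs\in\Omega$.
\end{assumption}

Uniqueness holds for a dense set of costs \cite{ZAL19}. Each dual feasible basis of \eqref{eq:opf} is optimal on a closed polyhedron of loads, on which $\OPF$ is affine. We call the full-dimensional polyhedra among these the \emph{cells}. There are finitely many, and their union is closed and dense in $\Omega$, so they cover $\Omega$.

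\subsection{Monotonicity and Congestion}
A system is \emph{$(\Delta,\varepsilon)$-monotone} \cite{ZAL19} if
\[
\|(\OPF(\bx+\delta\be_u)-\OPF(\bx))^-\|_1\le\varepsilon
\]
whenever $0<\delta\le\Delta$ and $\bx,\bx+\delta\be_u\in\Omega$. Total generation rises by $\delta$, so such a step moves $\OPF$ by at most $\Delta+2\varepsilon$ in $\ell_1$ norm. This leads to the result that we improve.

\begin{theorem}[{\cite[Thm.~3]{ZAL19}}]\label{thm:ZAL}
Partition a $(\Delta,\varepsilon)$-monotone system into $r$ regions. Adding independent $\Lap(2(\Delta+\varepsilon)/\varrho)$ noise to the total generation and total load of each region is $(\Delta,\varrho)$-differentially private.
\end{theorem}

A branch is \emph{congested} at $\bx\in\Omega$ if its optimal flow equals one of its limits. For a load bus $u$, let $\partial u:=\{u\}$. For a generator bus $u$, take its connected component in the subgraph induced by $\VG$, and let $\partial u$ be the set of load buses adjacent to that component. The \emph{border} of a branch $(u,v)$ is $\partial u\cup\partial v$. A branch between two load buses has just its endpoints as border. If each generator is attached to a load bus by its only branch, then every border has at most two buses.

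\begin{definition}\label{def:regular}
Let $k\ge1$ be an integer and $\eta\ge0$. A system is \emph{$(k,\eta)$-regular} on $\cN\subseteq\Omega$ if
\begin{itemize}
\item at each $\bx\in\cN$, the borders of the congested branches contain at most $k$ buses in all, and
\item $\|(\OPF(\bx+\delta\be_u)-\OPF(\bx))^-\|_1\le\eta\delta$ whenever $\delta>0$ and $\bx,\bx+\delta\be_u\in\cN$.
\end{itemize}
\end{definition}

For $\cN=\Omega$, the second condition is $(\delta,\eta\delta)$-monotonicity for all $\delta>0$, and Theorem~\ref{thm:ZAL} applies with $\varepsilon=\eta\Delta$. This is the form in which \cite{ZAL19} reports monotonicity for radial networks ($\eta=0$) and for the IEEE 9-bus system ($\eta=2.01$). Since there are finitely many cells, every system satisfying Assumption~\ref{A:unique} is regular for some $k$ and $\eta$.

\subsection{Kron Reduction}
For nonempty $\cW\subseteq\cV$, let
\[
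\cH_{\cW}:=\{\bpsi\in\Real^N:(\bL\bpsi)_u=0\text{ for all }u\notin\cW\}.
\]
These spaces contain $\one$ and grow with $\cW$. Any values prescribed on $\cW$ extend to exactly one element of $\cH_{\cW}$. By the maximum principle, its entries lie between the smallest and largest prescribed value. For $w\in\cW$, let $\bphi^{\cW}_w\in\cH_{\cW}$ equal $1$ at $w$ and $0$ elsewhere on $\cW$. These vectors form a basis of $\cH_{\cW}$, are nonnegative, and sum to $\one$. The \emph{Kron reduction} \cite{DB13} of $\bz\in\Real^N$ onto $\cW$ is
\[
\bK_{\cW}\bz:=\sum_{w\in\cW}\big((\bphi^{\cW}_w)^\T\bz\big)\,\be_w .
\]
It is a fractional aggregation, in which every bus shares its load among the buses of $\cW$. In particular,
\begin{equation}\label{eq:kron}
\begin{gathered}
\|\bK_{\cW}\bz\|_1\le\|\bz\|_1,\\
\bpsi^\T\bK_{\cW}\bz=\bpsi^\T\bz\quad\text{for all }\bpsi\in\cH_{\cW}.
\end{gathered}
\end{equation}
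For distinct buses $u,v$, put $\bh_{uv}:=\bphi_u^{\{u,v\}}$. Then
\begin{equation}\label{eq:h}
\bh_{uv}+\bh_{vu}=\one,\qquad \bL\bh_{uv}=(\be_u-\be_v)/R_{uv},
\end{equation}
where $R_{uv}$ is the effective resistance for the conductances $b_e$. Let $\cP$ consist of $\one$ and all the $\bh_{uv}$, so that $|\cP|\le N^2$. We measure load errors by
\[
\|\bz\|_\star:=\max_{\bh\in\cP}|\bh^\T\bz|\ \le\ \|\bz\|_1 .
\]
This norm is defined by pairs of buses, but it controls the reduction onto every set.

\begin{lemma}\label{lem:norm}
Let $\bz\in\Real^N$ and $o\in\cT\subseteq\cV$. Then
\begin{itemize}
\item[(a)] $\|\bF(\bz-(\one^\T\bz)\be_o)\|_\infty\le\|\bz\|_\star$;
\item[(b)] $\|\bK_{\cT}\bz\|_1\le(2|\cT|-1)\|\bz\|_\star$;
\item[(c)] $\|\bF(\bz-\bK_{\cT}\bz)\|_\infty\le|\cT|\,\|\bz\|_\star$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

The Jacobian of $\OPF$ is known to be determined by the binding constraints \cite{ZAL20}. We need a related fact: a load change acts on the dispatch only through its reduction onto the border of the congestion.

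\begin{lemma}\label{lem:equiv}
Let $\emptyset\ne\cT\subseteq\VL$, let $\bz$ be supported on $\VL$, and put $\bd:=\bz-\bK_{\cT}\bz$.
\begin{itemize}
\item[(a)] The vector $\bd$ is balanced, and $(\bF\bd)_e=0$ for every branch $e$ whose border lies in $\cT$.
\item[(b)] Let Assumption~\ref{A:unique} hold, and let $\cT$ contain the borders of all branches congested at $\bx\in\Omega$. If $\bx+\bd\ge0$ and $\OPF(\bx)$ meets the branch limits at load $\bx+\bd$, then $\OPF(\bx+\bd)=\OPF(\bx)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bth$ vanish on $\cT$ and satisfy $(\bL\bth)_u=z_u$ for $u\notin\cT$. For $t\in\cT$, the vector $\bL\bphi_t^{\cT}$ is supported on $\cT$, so
\[
0=(\bphi_t^{\cT})^\T\bL\bth=(\bL\bth)_t+(\bK_{\cT}\bz)_t-z_t .
\]
Hence $\bL\bth=\bd$, so $\bd$ is balanced and $\bF\bd=\mathbf{BC}^\T\bth$. If $\partial u\subseteq\cT$, then $\theta_u=0$. For a load bus this is immediate. For a generator bus it follows from the maximum principle, since $\bL\bth$ vanishes on the generator component of $u$ and $\bth$ vanishes on the buses adjacent to that component. This proves (a).

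For (b), delete the limits of all branches that are not congested at $\bx$. By convexity, $\OPF(\bx)$ is still optimal at load $\bx$. By (a), this relaxed problem is the same at $\bx$ and at $\bx+\bd$. At load $\bx+\bd$, the vector $\OPF(\bx)$ is therefore optimal for a relaxation of \eqref{eq:opf} and feasible for \eqref{eq:opf} itself, so it is the unique optimum.
\end{proof}

\section{OPF Privacy}

\subsection{Motivation and Mechanism}
Lemmas~\ref{lem:norm} and~\ref{lem:equiv} suggest looking for noise that hides each load but is small in $\|\cdot\|_\star$. On a path, the binary tree mechanism achieves this by repeatedly merging neighboring buses. The next lemma supplies a halving step for an arbitrary network.

\begin{lemma}\label{lem:coarse}
For every $\cU\subseteq\cV$ with $|\cU|\ge2$, one can find in polynomial time a nonempty $\cW\subseteq\cV$ with $|\cW|\le|\cU|/2$ such that, for all $\bh\in\cP$,
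\begin{equation}\label{eq:coarse}
\min_{\bpsi\in\cH_{\cW}}\ \|\bh-\bpsi\|_{\cU}^2+\|\bh-\bpsi\|_{\cW}^2\le27 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coarse}.
\end{proof}

The set $\cW$ need not lie in $\cU$. Start from $\cU_0:=\cV$ and obtain $\cU_j$ from $\cU_{j-1}$ by Lemma~\ref{lem:coarse}, stopping when $|\cU_m|=1$. Then $m\le\log_2N$. For $j\in[m]$ and $\bh\in\Real^N$, let $\bPi_j\bh$ be the minimizer in \eqref{eq:coarse} with $(\cU,\cW)=(\cU_{j-1},\cU_j)$. This least squares problem has a unique solution, so $\bPi_j$ is a matrix. Put $\bPi_0:=\bI$ and $\bPi_{m+1}:=\mathbf 0$. The mechanism has four steps.
\begin{enumerate}
\item Set $\bx_0:=\bs$ and $\bx_j:=\bK_{\cU_j}\bx_{j-1}$ for $j\in[m]$.
\item For $0\le j\le m$, let $\bY_j$ be zero outside $\cU_j$. Draw all remaining entries independently from $\Lap(\sigma)$, where $\sigma:=(m+1)\Delta/\varrho$.
\item Release
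\[
\hat\bs:=\sum_{j=0}^m(\bPi_j-\bPi_{j+1})^\T(\bx_j+\bY_j).
\]
\item Given costs and limits, choose $\tilde\bs\in\Omega$ minimizing $\|\tilde\bs-\hat\bs\|_\star$, and report $\tilde\bg:=\OPF(\tilde\bs)$.
\end{enumerate}
Apart from $\bs$, $\Delta$ and $\varrho$, Steps 1--3 use only the graph and the susceptances. Step 4 consists of two linear programs of polynomial size, and anyone holding $\hat\bs$ can carry it out. Given the Laplace samples, the mechanism thus runs in polynomial time. For $0<\beta\le1$, define
\begin{equation}\label{eq:tau}
\tau_\beta:=90\,\log_2(2N)\,\ln(2N/\beta)\,\Delta/\varrho .
\end{equation}

\begin{proposition}\label{prop:noise}
On every network, $\hat\bs$ is $(\Delta,\varrho)$-differentially private. The variable $Z:=2\|\hat\bs-\bs\|_\star$ satisfies $\Ex Z\le\tau_1$ and $\Prob\{Z>\tau_\beta\}\le\beta$.
\end{proposition}
\begin{proof}
By \eqref{eq:kron}, changing one load by at most $\Delta$ moves each $\bx_j$ by at most $\Delta$ in $\ell_1$ norm. Each $\bx_j$ is supported on $\cU_j$. Hence the list $(\bx_j+\bY_j)_{j=0}^m$ is private, and so is $\hat\bs$.

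For $j<m$, the range of $\bPi_{j+1}$ lies in $\cH_{\cU_{j+1}}$, so \eqref{eq:kron} gives $\bPi_{j+1}^\T\bx_j=\bPi_{j+1}^\T\bx_{j+1}$. The noiseless part of $\hat\bs$ therefore telescopes to $\bs$. For $\bh\in\cP$ we obtain
\[
\bh^\T(\hat\bs-\bs)=\sum_{j=0}^m\ba_j^\T\bY_j,\qquad
\ba_j:=(\bPi_j-\bPi_{j+1})\bh .
\]
Put $A_j:=\|\bh-\bPi_j\bh\|_{\cU_j}^2$ and $B_j:=\|\bh-\bPi_{j+1}\bh\|_{\cU_j}^2$. Then $A_0=0$ and $B_m\le1$, and \eqref{eq:coarse} says that $B_{j-1}+A_j\le27$ for $j\in[m]$. Since $\|\ba_j\|_{\cU_j}^2\le2(A_j+B_j)$,
\[
\|\ba_j\|_{\cU_j}^2\le108,\qquad
\sum_{j=0}^m\|\ba_j\|_{\cU_j}^2\le54(m+1).
\]
If $Y\sim\Lap(\sigma)$ and $a^2\le108$, then
\[
\Ex\,e^{aY/(15\sigma)}=(1-a^2/225)^{-1}\le e^{2a^2/225},
\]
because $(1-t)^{-1}\le e^{2t}$ on $[0,1/2]$. By independence,
\[
\Ex\,e^{\pm\bh^\T(\hat\bs-\bs)/(15\sigma)}\le e^{0.48(m+1)}\le2^{m+1}\le2N .
\]
Summing over $\bh\in\cP$ and both signs gives $\Ex\,e^{Z/(30\sigma)}\le(2N)^3$. As $\sigma\le\log_2(2N)\Delta/\varrho$, the two claims follow from the inequalities of Jensen and Markov.
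\end{proof}

\subsection{Accuracy of the Dispatch}
We can now prove the main result. One random variable $Z$ controls the error for all costs and limits simultaneously.

\begin{theorem}\label{thm:main}
The mechanism is $(\Delta,\varrho)$-differentially private on every network. Let $Z$ be as in Proposition~\ref{prop:noise}, so that $\Ex Z=O(\Delta\log^2N/\varrho)$. The following hold for all costs and limits that satisfy Assumption~\ref{A:unique} and make $\bs$ feasible, with $\bg:=\OPF(\bs)$.
\begin{itemize}
\item[(a)] At the true load, the dispatch $\tilde\bg$ has a power mismatch of at most $Z$. If any one bus absorbs the mismatch, no branch limit is exceeded by more than $Z$.
\item[(b)] If the system is $(k,\eta)$-regular on $\Omega$, then
\begin{equation}\label{eq:main}
\|\tilde\bg-\bg\|_1\le(2k-1)(1+2\eta)\,Z ,
\end{equation}
and each optimal branch flow at $\tilde\bs$ is within $2k(1+2\eta)Z$ of its value at $\bs$.
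\item[(c)] On the event $Z\le\tau_\beta$, which has probability at least $1-\beta$, part (b) requires regularity only on $\{\bx\in\Omega:\|\bx-\bs\|_\star<2\tau_\beta\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Step 4 is post-processing, so privacy follows from Proposition~\ref{prop:noise}. Put $\bz:=\tilde\bs-\bs$. Since $\bs$ is a candidate in Step 4, the triangle inequality gives $\|\bz\|_\star\le Z$.

For (a), the mismatch is $\one^\T\bz$. If bus $o$ absorbs it, the injection is $(\tilde\bg-\tilde\bs)+(\bz-(\one^\T\bz)\be_o)$. The flows of the first term meet the limits, and Lemma~\ref{lem:norm}(a) bounds those of the second.

For (b) and (c), let $\cN$ be the set on which regularity is assumed. It is relatively open in $\Omega$ and contains the segment from $\bs$ to $\tilde\bs$. Cut this segment into finitely many pieces, each contained in a cell. Fix one of these cells, let $\bJ$ be the Jacobian of $\OPF$ on it, and choose an interior point $\bx$ of the cell that lies in $\cN$.

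For $u\in\VL$, power balance gives $\one^\T\bJ\be_u=1$, and Definition~\ref{def:regular} with small $\delta$ gives $\|(\bJ\be_u)^-\|_1\le\eta$. Thus $\|\bJ\be_u\|_1\le1+2\eta$.

Let $\cT$ be the union of the borders of the branches congested at $\bx$, or any single load bus if there are none. Then $|\cT|\le k$. Put $\bd:=\bz-\bK_{\cT}\bz$. For small $t>0$, the load $\bx+t\bd$ lies in the cell. At this load $\OPF(\bx)$ meets all branch limits, since the congested flows are unchanged by Lemma~\ref{lem:equiv}(a) and the others have slack. Lemma~\ref{lem:equiv}(b), applied to $t\bz$, gives $\bJ\bd=\mathbf 0$. By Lemma~\ref{lem:norm}(b),
\[
\|\bJ\bz\|_1=\|\bJ\bK_{\cT}\bz\|_1\le(1+2\eta)(2k-1)Z .
\]
The difference $\tilde\bg-\bg$ is a convex combination of the vectors $\bJ\bz$ over the pieces, which proves \eqref{eq:main}. Finally, $\tilde\bg-\bg-\bz$ is balanced, so Lemma~\ref{lem:norm}(a) bounds its flows by $\|\tilde\bg-\bg\|_1+Z\le2k(1+2\eta)Z$.
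\end{proof}

\subsection{Aggregation Query}
\begin{corollary}\label{cor:agg}
Let Assumption~\ref{A:unique} hold, and partition the buses into $r$ regions. Run the mechanism with $\varrho/2$ in place of $\varrho$. Publish the regional totals of $\tilde\bg$, and the true regional loads with independent $\Lap(2\Delta/\varrho)$ noise. This release is $(\Delta,\varrho)$-differentially private. If the system is $(k,\varepsilon/\Delta)$-regular on $\Omega$, then for every $\bs\in\Omega$ the expected generation error, summed over the regions, is at most
\[
180\,(2k-1)\log_2(2N)\ln(2N)\,(\Delta+2\varepsilon)/\varrho .
\]
\end{corollary}
\begin{proof}
The regional loads have $\ell_1$ sensitivity $\Delta$, so each half of the release is $(\Delta,\varrho/2)$-differentially private. Aggregation does not increase the $\ell_1$ norm, and the bound follows from \eqref{eq:main} and Proposition~\ref{prop:noise}.
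\end{proof}

Compared with Theorem~\ref{thm:ZAL}, the generation error is free of $r$ and the load error is free of $\varepsilon$. An operator who knows $k$ and $\varepsilon$ can select the better of the two mechanisms and obtain a total generation error of
\begin{equation}\label{eq:min}
O\big(\min\{r,\ k\log^2N\}\big)\,(\Delta+\varepsilon)/\varrho .
\end{equation}

\subsection{Generalization}
A single monotonicity pair places no useful bound on the Jacobian in narrow cells. If nearly congested branches are counted too, Jacobians can be avoided: the reported dispatch is then exactly optimal for a load that differs from the true one at only $k$ buses.

\begin{theorem}\label{thm:single}
Let Assumption~\ref{A:unique} hold, and let $\cT\subseteq\VL$ have $k\ge1$ buses. Let $\cB$ be the set of loads $\bs+\bw$ with $\bw$ supported on $\cT$ and $\|\bw\|_1\le(2k-1)\tau_\beta$. Suppose that $\cB\subseteq\Omega$, and that $\cT$ contains the border of every branch whose optimal flow is within $k\tau_\beta$ of a limit at some load in $\cB$. Then, with probability at least $1-\beta$, we have $\tilde\bg=\OPF(\bx)$ for some $\bx\in\cB$. If the system is $(\Delta,\varepsilon)$-monotone, then on the same event
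\[
\|\tilde\bg-\OPF(\bs)\|_1\le k\,(1+2\tau_\beta/\Delta)\,(\Delta+2\varepsilon).
\]
\end{theorem}
\begin{proof}
Suppose $Z\le\tau_\beta$. Put $\bz:=\tilde\bs-\bs$, $\bx:=\bs+\bK_{\cT}\bz$ and $\bd:=\bz-\bK_{\cT}\bz$, so that $\tilde\bs=\bx+\bd$. As $\|\bz\|_\star\le\tau_\beta$, Lemma~\ref{lem:norm}(b) gives $\bx\in\cB$. Keep the dispatch $\OPF(\bx)$ and add $\bd$ to the load. Branches with border in $\cT$ keep their flows. Every other branch has slack greater than $k\tau_\beta$, and its flow changes by at most $k\tau_\beta$ by Lemma~\ref{lem:norm}(c). Lemma~\ref{lem:equiv}(b) now gives $\tilde\bg=\OPF(\bx)$.

One can pass from $\bs$ to $\bx$ inside $\cB$ in at most $k+(2k-1)\tau_\beta/\Delta$ steps, each changing one load by at most $\Delta$. Each step moves $\OPF$ by at most $\Delta+2\varepsilon$.
\end{proof}

\begin{remark}
Any number of queries that are $U$-Lipschitz functions of $\bg$ in the $\ell_1$ norm can be evaluated at $\tilde\bg$ at no further privacy cost. Each has error at most $U\|\tilde\bg-\bg\|_1$. In \cite[Thm.~4]{ZAL19}, which also allows queries of the loads, the noise on each answer is proportional to the number of queries.
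\end{remark}

\section{Examples and Lower Bounds}

\subsection{Uncongested and Radial Networks}
Suppose no branch is congested on the neighborhood in Theorem~\ref{thm:main}(c). There the generators are dispatched in order of cost, so the system is $(1,0)$-regular on it. With probability at least $1-\beta$, the error summed over all generators is at most $\tau_\beta$. This holds however far from monotone the system is at other loads.

Radial networks are monotone under the genericity assumptions of \cite[Cor.~1]{ZAL19}. If at most $k$ load buses border congested branches at a time, Theorem~\ref{thm:main} publishes every individual generation with expected total error $O(k\Delta\log^2N/\varrho)$. For the same query, \eqref{eq:old} equals $2|\VG|\Delta/\varrho$.

\subsection{Worst-Case Topology}
Rings joined at a common bus show that the dependence on congestion and on monotonicity is necessary. For releases that serve all limits, so is the squared logarithm.

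\begin{theorem}\label{thm:lower}
There are absolute constants $c,n_0>0$ such that the following hold for all $k\ge2$, $N\ge n_0k$, $\Delta>0$, $\varepsilon\ge0$ and $0<\varrho\le1/2$. Call a system \emph{admissible} if it has $N$ buses, satisfies Assumption~\ref{A:unique}, and is $(k,\varepsilon/\Delta)$-regular on $\Omega$.
\begin{itemize}
\item[(a)] For $2\le r\le N$, there is an admissible system with $r$ regions on which every $(\Delta,\varrho)$-differentially private estimate of the regional generations has, at some feasible load, expected total error at least
\[
c\,\min\{r,k\}\,(\Delta+\varepsilon)/\varrho .
\]
\item[(b)] There is a finite family $\Xi$ of admissible systems, differing only in their branch limits, with the following property. For every $(\Delta,\varrho)$-differentially private $\cM$ and all decoding maps $(D_\xi)_{\xi\in\Xi}$, some load $\bs$ that is feasible for all $\xi$ satisfies
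\begin{multline*}
\Ex\max_{\xi\in\Xi}\|D_\xi(\cM(\bs))-\OPF_\xi(\bs)\|_1\\
\ge c\,k\log^2(N/k)\,(\Delta+\varepsilon)/\varrho .
\end{multline*}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorem~\ref{thm:main}(b) bounds the expectation in (b) for $\cM(\bs)=\hat\bs$, with Step 4 as the decoder. The two bounds agree up to a constant when $k\le\sqrt N$. For mechanisms tailored to one system, (a) shows that \eqref{eq:min} is optimal up to a constant when $r\le k$, and up to $O(\log^2N)$ in general.

\section{Conclusion}
Laplace noise of logarithmic scale, added to a hierarchy of Kron-reduced loads, makes DC OPF data private on every network. Monotonicity then affects only accuracy. For regular systems, the generation error is governed by the extent of congestion instead of the number of regions. We leave open whether a mechanism tailored to one system can avoid the factor $\log^2N$, and whether the margins in Theorem~\ref{thm:single} can be removed. We have not optimized the constants or tested the mechanism numerically.

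\appendix

\subsection{Proof of Lemma \ref{lem:norm}}\label{app:norm}
For balanced $\by$, identity \eqref{eq:h} gives
\begin{equation}\label{eq:angle}
(\be_u-\be_v)^\T\bL^\dagger\by=R_{uv}\,\bh_{uv}^\T\by .
\end{equation}
If $e=(u,v)$ is a branch, then $1/R_{uv}=\bh_{uv}^\T\bL\bh_{uv}\ge b_e$, so
\begin{equation}\label{eq:flow}
|(\bF\by)_e|\le|\bh_{uv}^\T\by|
=|(\bh_{uv}-\tfrac12\one)^\T\by|\le\tfrac12\|\by\|_1 .
\end{equation}
Put $\bz':=\bz-(\one^\T\bz)\be_o$. For any $u\ne v$, let $\lambda\in[0,1]$ be the entry of $\bh_{uv}$ at $o$. Since $\one=\bh_{uv}+\bh_{vu}$,
\begin{equation}\label{eq:zprime}
|\bh_{uv}^\T\bz'|=|(1-\lambda)\bh_{uv}^\T\bz-\lambda\bh_{vu}^\T\bz|\le\|\bz\|_\star .
\end{equation}
Together with \eqref{eq:flow}, this proves (a).

For (b) we use two classical facts. First, the Schur complement of $\bL$ onto $\cT$ is the Laplacian of a connected graph on $\cT$, with weights $c_{uv}\ge0$ and the same effective resistances $R_{uv}$ \cite{DB13}. For $\bth\in\cH_{\cT}$ and $u\in\cT$ it satisfies $(\bL\bth)_u=\sum_{v\in\cT\setminus\{u\}}c_{uv}(\theta_u-\theta_v)$. Second, Foster's theorem \cite{Fos49} for this graph states that $\sum_{\{u,v\}}c_{uv}R_{uv}=|\cT|-1$, where the sum is over unordered pairs in $\cT$.

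Let $\bw:=\bK_{\cT}\bz'=\bK_{\cT}\bz-(\one^\T\bz)\be_o$. This vector is balanced and supported on $\cT$, so $\bth:=\bL^\dagger\bw$ lies in $\cH_{\cT}$. For distinct $u,v\in\cT$ we have $\bh_{uv}\in\cH_{\cT}$. Hence \eqref{eq:angle}, \eqref{eq:kron} and \eqref{eq:zprime} give $|\theta_u-\theta_v|\le R_{uv}\|\bz\|_\star$, and
\begin{equation}\label{eq:w}
\|\bw\|_1\le2\sum_{\{u,v\}}c_{uv}|\theta_u-\theta_v|\le2(|\cT|-1)\|\bz\|_\star .
\end{equation}
Adding $|\one^\T\bz|\le\|\bz\|_\star$ proves (b).

For (c), write $\bz-\bK_{\cT}\bz=\bz'-\bw$. The flows of $\bz'$ are at most $\|\bz\|_\star$ in absolute value by (a). Those of $\bw$ are at most $(|\cT|-1)\|\bz\|_\star$ by \eqref{eq:flow} and \eqref{eq:w}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:coarse}}\label{app:coarse}
Start with any one-bus set $\cW$. While some $\bh_{uv}$ violates \eqref{eq:coarse}, add $u$ and $v$ to $\cW$. A violating vector is not in $\cH_{\cW}$, so each step enlarges $\cW$. There are thus fewer than $N$ steps, each solving at most $N^2$ least squares problems. At termination \eqref{eq:coarse} holds on all of $\cP$, because $\one\in\cH_{\cW}$. It remains to bound $|\cW|$.

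Define the quadratic form
\[
Q_{\cW}(\bpsi):=\|\bpsi\|_{\cU}^2+\|\bpsi\|_{\cW}^2 .
\]
Let $\bG_{\cW}\succeq\bI$ be the Gram matrix of $(\bphi_w^{\cW})_{w\in\cW}$ under $Q_{\cW}$. At each bus these vectors are nonnegative and sum to one, so their squares sum to at most one. Hence ${\rm tr}\,\bG_{\cW}\le|\cU|+|\cW|$. The inequality of arithmetic and geometric means, applied to the eigenvalues, gives
\begin{equation}\label{eq:detup}
\det\bG_{\cW}\le\big(1+|\cU|/|\cW|\big)^{|\cW|}.
\end{equation}

We show that every step multiplies the determinant by at least $9$. Let $\bh=\bh_{uv}$ be the violating vector. Put $\cW':=\cW\cup\{u,v\}$ and $\cD:=\cW'\setminus\cW$, so that $|\cD|\in\{1,2\}$. For $w\in\cW$, comparing values on $\cW'$ shows that
\[
\bphi_w^{\cW}=\bphi_w^{\cW'}+\sum_{d\in\cD}(\bphi_w^{\cW})_d\,\bphi_d^{\cW'} .
\]
The list formed by $(\bphi_w^{\cW})_{w\in\cW}$ and $(\bphi_d^{\cW'})_{d\in\cD}$ therefore arises from $(\bphi_w^{\cW'})_{w\in\cW'}$ by a unit triangular change of basis. Its Gram matrix under $Q_{\cW'}$ has determinant $\det\bG_{\cW'}$. Let $\bG'$ be the block of this matrix indexed by $\cW$, and let $\bM$ be the Schur complement of $\bG'$. Since $Q_{\cW'}\ge Q_{\cW}$, we have $\bG'\succeq\bG_{\cW}$, and
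\begin{equation}\label{eq:detstep}
\det\bG_{\cW'}=\det\bG'\,\det\bM\ge\det\bG_{\cW}\,\det\bM .
\end{equation}
By the variational formula for Schur complements, for $\by\in\Real^{\cD}$,
\begin{equation}\label{eq:schur}
\by^\T\bM\by=\min_{\bpsi\in\cH_{\cW}}
Q_{\cW'}\Big(\sum_{d\in\cD}y_d\bphi_d^{\cW'}-\bpsi\Big).
\end{equation}

\emph{The smallest eigenvalue of $\bM$ is at least $1/3$.}
The expression minimized in \eqref{eq:schur} is at least $\|\by-\bpsi\|_{\cD}^2+\|\bpsi\|_{\cW}^2$. The maximum principle gives $\|\bpsi\|_{\cD}\le\sqrt2\,\|\bpsi\|_{\cW}$. By the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
\|\by\|_2^2&\le\big(\|\by-\bpsi\|_{\cD}+\sqrt2\,\|\bpsi\|_{\cW}\big)^2\\
&\le3\big(\|\by-\bpsi\|_{\cD}^2+\|\bpsi\|_{\cW}^2\big).
\end{align*}

\emph{The largest eigenvalue of $\bM$ exceeds $27$.}
Let $\bq\in\cH_{\cW}$ agree with $\bh$ on $\cW$, and let $\by$ be the restriction of $\bh-\bq$ to $\cD$. The vector $\bh-\bq$ lies in $\cH_{\cW'}$ and vanishes on $\cW$, so it equals $\sum_dy_d\bphi_d^{\cW'}$. By \eqref{eq:schur} and the choice of $\bh$,
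\[
\by^\T\bM\by\ge\min_{\bpsi\in\cH_{\cW}}Q_{\cW}(\bh-\bpsi)>27 .
\]
The vector $\bL\bq$ is supported on $\cW$, where $\bq$ and $\bh$ agree. Hence \eqref{eq:h} gives
\[
q_u-q_v=R_{uv}\,\bh^\T\bL\bq=R_{uv}\,\bq^\T\bL\bq\ge0 .
\]
The entries of $\bq$ lie in $[0,1]$, so $\|\by\|_2\le(1-q_u)+q_v\le1$. This proves the claim.

As $\bM$ has order one or two, $\det\bM>9$. The initial determinant is $1+|\cU|\ge3$. After $t$ steps we have $|\cW|\le2t+1$, and \eqref{eq:detstep} gives
\[
\det\bG_{\cW}\ge3\cdot9^t\ge3^{|\cW|}.
\]
Comparison with \eqref{eq:detup} yields $1+|\cU|/|\cW|\ge3$, that is, $|\cW|\le|\cU|/2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Put $\eta:=\varepsilon/\Delta$ and $\bar\Delta:=\lfloor1/(2\varrho)\rfloor\Delta\ge\Delta/(4\varrho)$. Take $q:=\min\{r-1,\lfloor k/2\rfloor\}$ in part (a), and $q:=\lfloor k/2\rfloor$ in part (b). Let $n:=\lfloor(N-2)/q\rfloor-3$. If $n_0\ge6$, then $n\ge N/k$.

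\emph{The systems.}
The generators are a hub $0$ and the buses $i\in[q]$. Join each $i$ to the hub by a path
\[
i,\ u_{i,0},\ u_{i,1},\ \dots,\ u_{i,n+1},\ 0
\]
of $n+3$ branches of unit susceptance, whose inner buses are loads. If $\eta>0$, add a branch $(i,0)$ of susceptance $\eta/(n+3)$. The remaining buses, of which there is at least one, are loads attached to the hub as leaves. Give the generators distinct costs, with the hub the most expensive. All generators have limits $[0,2\Lambda]$, where $\Lambda:=2(1+\eta)qn\bar\Delta$.

Let $\Xi:=\{0,\dots,n\}^q$. In system $\xi$, the flow from $u_{i,\xi_i}$ to $u_{i,\xi_i+1}$ has upper limit $n\bar\Delta$ for each $i$. All other branch limits are infinite.

A unit sent from $i$ to the hub uses the path with share $1/(1+\eta)$. A unit sent from $u_{i,j}$ to the hub passes through bus $i$ with share
\[
\omega_j=\frac{\eta}{1+\eta}\cdot\frac{n+2-j}{n+3}.
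\]
Write $s_{i,j}$ for the load at $u_{i,j}$. By superposition, the limit on path $i$ is equivalent to $g_i\le\gamma_i^{\xi_i}(\bs)$, where
\begin{equation}\label{eq:gamma}
\gamma_i^t(\bs):=(1+\eta)\Big(n\bar\Delta+\sum_{j=0}^ts_{i,j}-\sum_{j=0}^{n+1}\omega_js_{i,j}\Big).
\end{equation}
The unique optimum thus fills the generators in order of cost, with capacity $\min\{2\Lambda,\gamma_i^{\xi_i}(\bs)\}$ for generator $i\in[q]$ and capacity $2\Lambda$ for the hub. All sufficiently small loads are feasible, so Assumption~\ref{A:unique} holds.

\emph{Admissibility.}
At most $q$ branches can be congested, and their borders contain $2q\le k$ buses. Now raise one load at unit rate. The dispatch is continuous and piecewise affine along the way. At most one capacity changes, and since $0\le(1+\eta)\omega_j\le\eta$, its rate $\chi$ lies in $[-\eta,1+\eta]$. On each piece there are two possibilities. Either only the marginal generator moves, at rate $1$, or a generator at capacity moves at rate $\chi$ and the marginal one at rate $1-\chi$. At most one of these rates is negative, and it is at least $-\eta$. Summing over the pieces shows that each system is $(k,\eta)$-regular on $\Omega$.

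\emph{The loads.}
For $\bx=(\bx_1,\dots,\bx_q)$ with $\bx_i\in\{0,1\}^n$, let $\bs(\bx)$ place load $\bar\Delta x_{i,j}$ at $u_{i,j}$ for $j\in[n]$, load $\Lambda$ at one leaf of the hub, and zero elsewhere. Then $0\le\gamma_i^t\le\Lambda/q$, and the total load lies in $[\Lambda,2\Lambda]$. Hence $\bs(\bx)$ is feasible in every system $\xi$, and generator $i$ produces exactly $\gamma_i^{\xi_i}(\bs(\bx))$.

Call a mechanism on bit strings \emph{bit-private} if flipping one bit changes the probability of any event by a factor of at most $e^{1/2}$. A flip in $\bx$ amounts to $\lfloor1/(2\varrho)\rfloor$ changes of size $\Delta$ through feasible loads. So $\bx\mapsto\cM(\bs(\bx))$ is bit-private for every $(\Delta,\varrho)$-differentially private $\cM$.

\emph{Part (a).}
Use the system $\xi=(n,\dots,n)$. Make each $i\in[q]$ a region, and divide the other buses among the remaining $r-q\ge1$ regions. Let $\hat g_i$ be the estimate for region $i$. Suppose $\bx,\bx'$ differ only in the bit $x_{i,n}$, and let $g_i,g_i'$ be the corresponding outputs of generator $i$. Since $\omega_n\le1/2$, we have $|g_i-g_i'|\ge(1+\eta)\bar\Delta/2$. By privacy and the triangle inequality,
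\[
\Ex_{\bx}|\hat g_i-g_i|+\Ex_{\bx'}|\hat g_i-g_i'|\ge e^{-1/2}|g_i-g_i'| .
\]
Average over uniform $\bx$ and sum over $i$. Some $\bx$ then has expected total error at least $e^{-1/2}q(1+\eta)\bar\Delta/4$. Since $q\ge\min\{r,k\}/3$ and $(1+\eta)\bar\Delta\ge(\Delta+\varepsilon)/(4\varrho)$, part (a) follows.

\emph{Part (b).}
Let $\bA$ be the $n\times n$ lower triangular matrix of ones. We use \cite[Thm.~2]{BDL26} at privacy level $1/2$; see also \cite{HL26}. It states that there is $c_1>0$ such that, for all large $n$, every bit-private $\mathcal A:\{0,1\}^n\to\Real^n$ satisfies
\[
\max_{\by\in\{0,1\}^n}\Ex\|\mathcal A(\by)-\bA\by\|_\infty\ge c_1\log^2n .
\]
Choose $n_0$ large enough for this to apply. The bit-private maps $\by\mapsto\hat\by$ from $\{0,1\}^n$ to itself form a polytope of stochastic matrices. By the minimax theorem, there is a distribution $\pi$ on $\{0,1\}^n$ such that each of them has
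\begin{equation}\label{eq:prior}
\Ex\|\bA(\hat\by-\by)\|_\infty\ge c_1\log^2n\quad\text{for }\by\sim\pi .
\end{equation}

Draw $\bx_1,\dots,\bx_q$ independently from $\pi$, and let $O:=\cM(\bs(\bx))$. For each candidate $\bx'$, put
\[
{\rm err}(\bx'):=\max_{\xi\in\Xi}\|D_\xi(O)-\OPF_\xi(\bs(\bx'))\|_1 ,
\]
and let $\hat\bx$ minimize ${\rm err}$, with a fixed rule for ties. The coordinates of $\xi$ can be chosen independently, so the triangle inequality gives
\[
2\,{\rm err}(\bx)\ge\sum_{i=1}^q\ \max_{0\le t\le n}
\big|\gamma_i^t(\bs(\hat\bx))-\gamma_i^t(\bs(\bx))\big| .
\]
By \eqref{eq:gamma}, $\gamma_i^t(\bs(\bx))-\gamma_i^0(\bs(\bx))=(1+\eta)\bar\Delta\,(\bA\bx_i)_t$ for $t\in[n]$. The $i$th maximum is therefore at least $\frac12(1+\eta)\bar\Delta\,\|\bA(\hat\bx_i-\bx_i)\|_\infty$.

The estimate $\hat\bx$ is a function of $O$. If the other blocks are treated as internal randomness, the map $\bx_i\mapsto\hat\bx_i$ is bit-private, so \eqref{eq:prior} applies to it. We conclude that
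\[
\Ex\,{\rm err}(\bx)\ge\tfrac14\,c_1\,q\,(1+\eta)\bar\Delta\,\log^2n ,
\]
and some fixed $\bx$ does at least as badly. Since $q\ge k/3$ and $n\ge N/k$, part (b) follows. \hfill$\blacksquare$

\end{document}
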